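# Compressive Learning of Multi-layer Perceptrons: A Proof Without Covering Numbers

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kabán bounded the excess risk of a 2-layer sigmoidal network trained on $N$ points randomly projected to $k$ dimensions. The bound consists of a term of order $\sqrt{k/N}$ and a distortion term, and neither involves the number of hidden units. The original proof rests on Dudley's entropy integral and on a theorem bounding covering numbers by the fat-shattering dimension. We give a short proof with no chaining, covering or packing numbers, or fat-shattering dimension. Its main observation is that a Rademacher average changes little if we discard three quarters of the points at random and double the weight of the rest, because this preserves three moments. No logarithmic factor is lost, and all constants are explicit. Counterexamples show that the printed statement needs qualifications on the activation and on the projection, which we supply.**

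***Index Terms*—Random projection, Multi-layer perceptron, Rademacher complexity, Lindeberg method**

## I. Introduction

Training a network on randomly projected data has two effects. The projection distorts the best available predictor, and it shrinks the class of predictors. Kabán [1] quantified both for 2-layer networks with unconstrained first-layer weights. The first effect comes down to a variance calculation. The second is harder: norm-based bounds do not apply, and counting sign patterns gives only $\sqrt{k\log(N/k)/N}$. In this paper we remove the logarithm by Taylor's formula.

Let $\mathcal Y=[-b,b]$, let $\mathcal D$ be a distribution on $\mathbb R^d\times\mathcal Y$, and let $\mathcal T^N=\{(x_n,y_n)\}_{n=1}^N$ be an i.i.d. sample from it. The class $\mathcal H$ consists of the networks

$$h(x)=u+\sum_{i=1}^M v_i\,\sigma(w_i^Tx),\qquad \|v\|_1=C_v,\quad |u|\le b(1+C_v). \tag{1}$$

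The vectors $w_i\in\mathbb R^d$ are arbitrary, and $\sigma:\mathbb R\to[-b,b]$ is $L_\sigma$-Lipschitz. We call $\sigma$ *sigmoidal* if it is also monotone.

The loss $\ell:\mathbb R\times\mathcal Y\to[0,\bar\ell]$ is $L_\ell$-Lipschitz in its first argument. A loss given on $\mathcal Y\times\mathcal Y$, as in [1], is covered by clipping the prediction to $\mathcal Y$. The bound on $u$ is then no restriction, since a larger bias gives the same constant prediction as $u=\pm b(1+C_v)$.

The projection $R\in\mathbb R^{k\times d}$ is independent of the sample. Its entries are i.i.d. with mean $0$, variance $1/k$ and finite kurtosis $\kappa=k^2\mathrm E[R_{11}^4]$. All sub-Gaussian distributions have finite kurtosis. Under the normalisation $\mathrm E e^{sR_{11}}\le e^{s^2/(2k)}$ one has $\kappa\le3$, as for Gaussian and random-sign entries.

We write $\mathcal H_R$ for the networks (1) on $\mathbb R^k$, which receive the input $Rx$. In either class, $\mathrm E[\ell\circ h]$ denotes the risk and $\hat{\mathrm E}[\ell\circ h]$ the sample error. Let $\hat h_R$ minimise the sample error in $\mathcal H_R$. Let $h^*$ minimise the risk in $\mathcal H$, with parameters $W^*=[w_1^*,\dots,w_M^*]$, $v^*$ and $u^*$.

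## II. Main result

Assume $\mathrm E\|x\|_2^2<\infty$. Let $V$ be the range of $\mathrm E[xx^T]$, and let $\rho=\dim V$ be its rank.

**Theorem 2.1** (Kabán [1], in explicit form). *Let $\sigma$ be sigmoidal and $\delta\in(0,1)$. With probability at least $1-\delta-\phi(\delta)$,*

$$\mathrm E[\ell\circ\hat h_R]\le \mathrm E[\ell\circ h^*]+125\,L_\ell\, b(1+C_v)\sqrt{\frac kN}+2\bar\ell\sqrt{\frac{\log(1/\delta)}{2N}}+f_k, \tag{2}$$

*where, with $\nu=\max\{2,\kappa-1\}$,*

$$f_k=\min\Big\{g_k+\bar\ell\sqrt{\tfrac12\log\tfrac1\delta},\ \frac{g_k}{\delta}\Big\}\cdot\mathbf 1(k<\rho),$$

$$g_k=L_\ell L_\sigma\|v^*\|_2\|W^*\|_{Fro}\sqrt{\frac{\nu}{k}}\;\mathrm E\|x\|_2 .$$

*If $k<\rho$, then $\phi(\delta)=\delta$. If $k\ge\rho$, then $\phi(\delta)$ is the probability that $R$ is not injective on $V$, which is zero when the distribution of the entries has no atoms.*

For $\kappa\le3$ we have $\nu=2$, and $f_k$ and $g_k$ are exactly those of [1]. The absolute constant $c$ of [1] becomes $125$, and our confidence term is smaller than the original $4\bar\ell\sqrt{\log(2/\delta)/(2N)}$.

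The printed statement in [1] does not require monotonicity, has $\nu=2$ for all sub-Gaussian entries, and leaves $\phi$ undefined. Read literally it is false, and Section III-B shows why each of these three points needs attention.

The proof gives two extensions at no cost.

- With the indicator deleted, (2) holds for every $k$ with $\phi(\delta)=\delta$.
- A non-monotone $\sigma$ of bounded variation is allowed if $b$ in (2) is replaced by $\max\{b,b_\sigma\}$, where

$$b_\sigma=|\sigma_0|+\tfrac12\int_{\mathbb R}|\sigma'(\tau)|\,d\tau,\qquad \sigma_0=\tfrac12\big(\sigma(-\infty)+\sigma(+\infty)\big). \tag{3}$$

For monotone $\sigma$ we have $b_\sigma=\max|\sigma(\pm\infty)|\le b$.

### A. A sufficient target dimension

Rearranging the definition of $g_k$ recovers the condition of [1], in which neither $M$ nor $N$ appears.

**Corollary 2.2.** *For $\eta>0$, we have $g_k\le\eta$ whenever*

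$$k\ge \nu\,\eta^{-2}L_\ell^2L_\sigma^2\|v^*\|_2^2\|W^*\|_{Fro}^2(\mathrm E\|x\|_2)^2 .$$

## III. Comparison with previous work

### A. Earlier proofs and borrowed ideas

The term $\sqrt{k/N}$ is obtained in [1] from three cited results: Dudley's entropy integral, a covering bound in terms of the fat-shattering dimension (see Mendelson and Vershynin [2]), and an estimate of that dimension for a single neuron.

The shortest alternative we know of writes a sigmoid as a mixture of step functions, a classical device (cf. [3]), and then quotes the logarithm-free Vapnik–Chervonenkis bound for half-spaces. That citation contains the whole difficulty. Its standard proof has four stages [4], [5], [6]: count sign patterns, deduce a packing bound, build nets at all scales, and apply a maximal inequality along chains through the nets. The simplified treatment of Csikós and Mustafa [7] retains packing and chaining, and the recent work of Alon, Hanneke, Moran and Waknine [8] also proceeds by covers and chaining.

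We keep the step functions and the count, and replace the other three stages by iterating one inequality, Lemma 4.1. The iteration runs over a geometric sequence of sample sizes. It never approximates one function by another, and it needs no metric on the class.

The technique behind Lemma 4.1 is Lindeberg's replacement method applied to a soft maximum, which we take from Chatterjee [9]. Related comparisons of suprema with Gaussian ones appear in [10], [11]. Recursion on subsamples is familiar from discrepancy theory [12]. It is also used in [7], where it leaves a logarithm that is then removed by chaining. Random half-samples, together with a comparison between deleting and up-weighting a point, occur in work on sample compression [13], which credits them to Huang and Lu. Our contribution is to notice that, once the moments of a sample and of its subsample are matched, the recursion alone removes the logarithm. We are not aware of an earlier proof along these lines.

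The distortion estimate follows the idea of [1], [14], which was developed into a general framework in [15]. Its variance formula is standard [16]. Our only simplification there is to use a left inverse in place of the least-squares and spectral calculation of [1].

### B. Why the statement needs qualification

These examples are not used in the proof. Take $M=b=C_v=1$, labels $y\in\{-1,1\}$ and $\ell(y',y)=\min\{1,|y'-y|/2\}$. Any guess at an independent uniform label has expected loss at least $1/2$. In each example $h^*$ has risk zero.

*1) A bounded Lipschitz activation is not enough.* Let $\sigma$ have period $1$, equal $1$ on $[0,\frac14]$ and $-1$ on $[\frac12,\frac34]$, and be linear in between. Let $d=k=1$ and $R=\pm1$. Let $x$ be uniform on $\{4,4^2,\dots,4^J\}$, with label $y_j$ at $4^j$.

For $w=\sum_j(1-y_j)4^{-j-1}$, the fractional part of $4^jw$ lies in $(1-y_j)/4+[0,\frac16]$. Hence $\sigma(4^jw)=y_j$, and every labelling is realised. If the labelling is uniformly random, then given $R$ and the sample, the losses at the unseen points are independent with means at least $1/2$. So for suitable labellings the learner's risk exceeds $1/4$ with probability tending to $1$ as $J\to\infty$. The printed bound is $O(N^{-1/2})$ regardless of $J$. The step of [1] that fails here is the estimate of the fat-shattering dimension after a Lipschitz composition.

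*2) The factor $\nu$ must depend on the distribution of the entries.* Let $\sigma$ clip to $[-1,1]$, and let $d=k+1$. Put $x=ye_1+e_j$, with $y$ and $j\in\{2,\dots,d\}$ independent and uniform. For $h^*(x)=\sigma(e_1^Tx)$, the printed bound is below $1/2$ once $k$ and $N/k$ are large.

Now let the entries of $R$ equal $\pm(pk)^{-1/2}$ with probability $p/2$ each, and $0$ otherwise. They are bounded, hence sub-Gaussian. As $p\to0$, the probability that $R=0$ tends to $1$, and then every predictor has risk at least $1/2$.

*3) The term $\phi$ must account for singular projections.* With the same $\sigma$ and uniform $y$, let $x=(y,y)^T$, so that $\rho=1$. Take $k=1$ and random-sign entries. Then $f_k=0$, yet with probability $1/2$ the matrix $R$ maps all the data to $0$.

## IV. Proof of Theorem 2.1

We use two textbook facts that are also behind the proof in [1]. Neither gives any estimate of the complexity of a class.

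**(F1) Bounded differences** [17]. Suppose $\Phi$ is a function of $m$ independent variables, and changing any one of them changes $\Phi$ by at most $\lambda$. Then $\Phi\le\mathrm E\Phi+\lambda\sqrt{\frac m2\log\frac1\delta}$ with probability at least $1-\delta$.

**(F2) Symmetrisation and contraction** [18]. Let $\Delta(h)=\mathrm E[\ell\circ h]-\hat{\mathrm E}[\ell\circ h]$, and let $\gamma_1,\gamma_2,\dots$ be independent uniform signs. For fixed $R$,

$$\mathrm E\sup_{h\in\mathcal H_R}\Delta(h)\le 2L_\ell\,\mathrm E\,\hat{\mathcal R}_N(\mathcal H_R),\qquad \hat{\mathcal R}_N(\mathcal H_R)=\mathrm E_\gamma\sup_{h\in\mathcal H_R}\frac1N\sum_{n=1}^N\gamma_nh(Rx_n).$$

Fix $R$ and a network $h_0\in\mathcal H_R$ that may depend on $R$ but not on the sample. Since $\hat h_R$ minimises the sample error,

$$\mathrm E[\ell\circ\hat h_R]-\mathrm E[\ell\circ h_0]\le\sup_{h\in\mathcal H_R}\Delta(h)-\Delta(h_0).$$

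Changing one sample point changes the right side by at most $2\bar\ell/N$, and $\mathrm E\Delta(h_0)=0$. By (F1) and (F2), with probability at least $1-\delta$ over the sample,

$$\mathrm E[\ell\circ\hat h_R]\le\mathrm E[\ell\circ h_0]+2L_\ell\,\mathrm E\,\hat{\mathcal R}_N(\mathcal H_R)+2\bar\ell\sqrt{\frac{\log(1/\delta)}{2N}}. \tag{4}$$

Parts I and II bound the first two terms on the right.

### A. Part I: Upper bound on $\mathrm E[\ell\circ h_0]$

We choose $h_0$ so that, with probability at least $1-\phi(\delta)$ over $R$,

$$\mathrm E[\ell\circ h_0]\le\mathrm E[\ell\circ h^*]+f_k. \tag{5}$$

The first layer is unconstrained, so $h^*\circ B\in\mathcal H_R$ for every $B\in\mathbb R^{d\times k}$.

*Case $k\ge\rho$.* If $R$ is injective on $V$, choose $B$ with $BRx=x$ for all $x\in V$, and put $h_0=h^*\circ B$. Since $x\in V$ almost surely, $h_0$ and $h^*$ have the same risk.

If the entries have no atoms, a row of $R$ is almost surely not orthogonal to a given nonzero vector. Each successive row therefore lowers the dimension of the kernel in $V$ until it is zero, so $R$ is almost surely injective on $V$.

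*Case $k<\rho$.* The following argument is valid for every $k$. Put $h_0=h^*\circ R^T$ and

$$D=\mathrm E_{x,y}\big|\ell(h^*(R^TRx),y)-\ell(h^*(x),y)\big|\in[0,\bar\ell].$$

For fixed $w$ and $x$, the number $w^TR^TRx$ is the average of $k$ independent copies of $(\xi^Tw)(\xi^Tx)$, where $\xi$ is a row of $\sqrt kR$. This product has mean $w^Tx$. Expanding its square shows that its variance is

$$\|w\|_2^2\|x\|_2^2+(w^Tx)^2+(\kappa-3)\sum_jw_j^2x_j^2\le\nu\|w\|_2^2\|x\|_2^2 .$$

Thus $\mathrm E_R|w^TR^TRx-w^Tx|\le\sqrt{\nu/k}\,\|w\|_2\|x\|_2$. The two Lipschitz conditions and the Cauchy–Schwarz inequality give

$$\mathrm E_RD\le L_\ell L_\sigma\sqrt{\nu/k}\;\mathrm E\|x\|_2\sum_i|v_i^*|\,\|w_i^*\|_2\le g_k .$$

By Markov's inequality, $D$ exceeds $g_k/\delta$ with probability at most $\delta$. By (F1) with $m=1$, the same holds for the threshold $g_k+\bar\ell\sqrt{\frac12\log\frac1\delta}$. Both thresholds are deterministic, so we may use the smaller one. This proves (5).

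### B. Part II: Upper bound on $\hat{\mathcal R}_N(\mathcal H_R)$

For a nonempty set $A\subseteq\{-1,1\}^m$, put

$$r(A)=\mathrm E_\gamma\max_{a\in A}\gamma^Ta .$$

For a set $S$ of coordinates, let $A_S$ be the set of distinct restrictions to $S$ of the vectors in $A$. In particular $|A_\emptyset|=1$ and $r(A_\emptyset)=0$.

**Lemma 4.1** (Thinning). *Let $S$ contain each coordinate independently with probability $1/4$. For every $\beta>0$,*

$$r(A)\le2\,\mathrm E\,r(A_S)+\frac{\log|A|}{\beta}+\frac{m\beta^3}{2}.$$

*Proof.* Take $S$ independent of $\gamma$, and let $\gamma_n'=2\gamma_n\mathbf 1(n\in S)$. The first four moments of $\gamma_n$ are $0,1,0,1$, and those of $\gamma'_n$ are $0,1,0,4$. The function $F(\zeta)=\log\sum_{a\in A}e^{\beta\zeta^Ta}$ satisfies

$$\beta\max_{a\in A}\zeta^Ta\le F(\zeta)\le\beta\max_{a\in A}\zeta^Ta+\log|A| .$$

With all coordinates other than $\zeta_n$ fixed, $F$ equals $\psi(\beta\zeta_n)$, where $\psi(s)=\log(Pe^s+Qe^{-s})$ for some $P,Q\ge0$, not both zero. The derivative $\theta=\psi'$ lies in $[-1,1]$ and satisfies $\theta'=1-\theta^2$. Hence

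$$|\psi^{(4)}|=|(6\theta^2-2)(1-\theta^2)|\le2 .$$

Replace $\gamma_n$ by $\gamma'_n$, one coordinate at a time. At each step, condition on the other coordinates, which are independent of $(\gamma_n,\gamma_n')$, and expand $\psi$ at $0$ to third order. The two Taylor polynomials have equal expectations. The two remainders contribute at most $2\beta^4(1+4)/4!<\beta^4/2$ in total. Therefore

$$\beta\,r(A)\le\mathrm EF(\gamma)\le\mathrm EF(\gamma')+\frac{m\beta^4}2\le2\beta\,\mathrm E\,r(A_S)+\log|A|+\frac{m\beta^4}2 .\qquad\blacksquare$$

A factor of $2$ for a quarter of the points is exactly square-root growth. It remains to add up the errors.

**Lemma 4.2.** *Let $K\ge1$ be an integer. Suppose that a nonempty $A\subseteq\{-1,1\}^N$ satisfies $|A_S|\le\sum_{i=0}^K\binom{|S|}i$ for every $S$. Then $r(A)\le22\sqrt{KN}$.*

*Proof.* For $0<t\le N/K$, let $S_t$ contain each coordinate independently with probability $tK/N$, so that $\mathrm E|S_t|=tK$. Put

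$$q(t)=\frac{\mathrm E\,r(A_{S_t})}{K\sqrt t}.$$

We must show that $q(N/K)\le22$. The trivial bound $r(A_S)\le|S|$ gives $q(t)\le\sqrt t$.

For $t\ge1$,

$$\mathrm E|A_{S_t}|\le\sum_{i=0}^K\binom Ni\Big(\frac{tK}N\Big)^i\le t^K\sum_{i=0}^K\frac{K^i}{i!}\le(et)^K,$$

so $\mathrm E\log|A_{S_t}|\le K(1+\log t)$ by Jensen's inequality. Apply Lemma 4.1 to $A_{S_t}$ with $\beta=t^{-1/4}$, and average over $S_t$. The thinned set has the distribution of $S_{t/4}$, so dividing by $K\sqrt t$ gives

$$q(t)\le q(t/4)+t^{-1/4}\big(\tfrac32+\log t\big). \tag{6}$$

Start at $t=N/K$ and apply (6) until $t<4$, where $q(t)\le2$. For each $j\ge1$ at most one step has $t\in[4^j,4^{j+1})$. Since $\log4<\frac32$,

$$q(N/K)\le2+\tfrac32\sum_{j\ge1}(j+2)2^{-j/2}=2+\tfrac32(6+5\sqrt2)<22 .\qquad\blacksquare$$

We now apply this to the network. Write $z_n=Rx_n$. Let $\operatorname{sgn}(s)$ be $1$ for $s>0$ and $-1$ otherwise, and set

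$$A=\big\{(\operatorname{sgn}(w^Tz_n-\tau))_{n=1}^N:\ (w,\tau)\in\mathbb R^{k+1}\big\}.$$

A sufficiently small increase of $\tau$ removes all ties without changing the signs. It follows that $A=-A$. It also follows that $|A_S|$ is at most the number of regions into which the hyperplanes $\{(w,\tau):w^Tz_n=\tau\}$, $n\in S$, cut $\mathbb R^{k+1}$.

Any $m$ hyperplanes cut $\mathbb R^K$ into at most $\sum_{i=0}^K\binom mi$ regions. This is Schläfli's classical induction: a new hyperplane adds as many regions as the earlier ones cut it into, and Pascal's rule applies. So Lemma 4.2 holds for $A$ with $K=k+1\le2k$.

With the notation of (3), the fundamental theorem of calculus gives

$$\sigma(s)=\sigma_0+\tfrac12\int_{\mathbb R}\operatorname{sgn}(s-\tau)\,\sigma'(\tau)\,d\tau .$$

The set $A$ is symmetric and contains $(1,\dots,1)$. Hence the output vector $(\sigma(w^Tz_n))_n$ of any neuron lies in $b_\sigma\operatorname{conv}(A)\subseteq b\operatorname{conv}(A)$. Since $|u|+b\|v\|_1\le2b(1+C_v)$, the output vector of any network in $\mathcal H_R$ lies in $2b(1+C_v)\operatorname{conv}(A)$. A linear function has the same maximum on $\operatorname{conv}(A)$ as on $A$, so

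$$\hat{\mathcal R}_N(\mathcal H_R)\le2b(1+C_v)\frac{r(A)}N\le44\sqrt2\,b(1+C_v)\sqrt{\frac kN}. \tag{7}$$

Insert (5) and (7) into (4), and note that $88\sqrt2<125$. The failure probabilities add up to at most $\delta+\phi(\delta)$, which proves Theorem 2.1. $\blacksquare$

## V. Conclusions and outlook

Beyond the standard reduction (4), the guarantee for compressive 2-layer networks needs only a variance formula, a count of the regions cut out by hyperplanes, and a Taylor expansion. The thinning argument is not specific to networks. By the Sauer–Shelah lemma, every class of VC dimension $K\ge1$ satisfies the hypothesis of Lemma 4.2, so its Rademacher complexity is at most $22\sqrt{K/N}$, again without chaining. We have not optimised the constants. It would be interesting to know whether thinning also yields the variance-sensitive bounds that are usually proved by chaining.
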